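\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pe}{P_e^{(n)}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\arccot}{arccot}

\title{\LARGE \bf A Pairing Proof of the Error Asymptotics of Majority Sentiment Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tong and Negi on detecting the majority of $n$ binary sentiments, each flipped independently with a fixed probability $0<p<\frac12$. For any prior, the majority vote detector is asymptotically accurate exactly when the true margin, divided by $\sqrt n$, tends to infinity in probability. The proof pairs each minority member with a majority member, after which the i.i.d.\ central limit theorem and Chebyshev's inequality give the exact error asymptotics. We also recover their limits for the Ising prior on the empty, chain and complete graphs, including the phase transition, without any formula for a partition function.
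\end{abstract}

\section{Introduction}
\label{sec:intro}
The opinions of users in an online social network are correlated, and the software that reads them makes mistakes. It is therefore natural to ask when the majority of the measured sentiments agrees with the majority of the true ones.

For independent unbiased sentiments, this is the classical question of the noise stability of majority, answered by Sheppard's formula \cite{sheppard,odonnell}. Kalai \cite{kalai} observed in an example that dependence among voters can create a margin wide enough to withstand counting errors. Tong and Negi \cite{tn16} gave the general answer for independent flips of fixed probability. They expressed the asymptotic error probability as a Gaussian tail averaged over the true margin, and deduced that it vanishes exactly when the margin outgrows $\sqrt n$ in probability. For Ising priors, they showed that the error persists on the empty and chain graphs, and undergoes a phase transition on the complete graph.

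Their general theorem rests on a conditional central limit theorem, obtained from the Lindeberg--Feller theorem, and their sequel \cite{tn17} reuses that lemma. The lemma is applied at a threshold that varies with $n$ and with the sentiments, so some uniformity is needed. The Berry--Esseen inequality for non-identically distributed summands would supply it, at the price of a deeper theorem. The examples in \cite{tn16} further use the exact partition function of the chain at an imaginary field, an integral formula for the Curie--Weiss partition function, Laplace's approximation, and a monotonicity property whose proof is omitted.

In this paper, we prove Theorems 1--4 and Propositions 1--3 of \cite{tn16}, under the same numbers, with none of these tools. The main step is to \emph{pair each member of the minority with a member of the majority}. Whatever the network, the pairs contribute i.i.d.\ centered terms to the measured vote. When the margin is $O(\sqrt n)$, the unpaired members are too few to fluctuate on that scale, and merely shift the mean. On the complete graph, one application of Jensen's inequality replaces the Laplace analysis. It gives an explicit exponential bound for every odd $n$ above the critical strength, and also handles the critical strength itself.

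Several ingredients are classical. Taking differences of independent copies is the usual symmetrization device. For the chain we use Feller's renewal argument \cite{feller}. For the weakly connected complete graph we justify the reweighting heuristic stated in \cite{tn16}. The resulting Gaussian limit is well known \cite{ellis}, and other proofs can be found in \cite{eichelsbacher,kirsch}. These arguments are all given in full below.

Section~\ref{sec:model} fixes the model and lists the facts we quote. Section~\ref{sec:main} proves the general theorems, and Section~\ref{sec:examples} treats the chain and complete graphs. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}
Throughout, the number of members $n$ is odd. The sentiments form a random vector $\mathbf X\in\{-1,1\}^n$. The measurements are $Y_i=X_i\xi_i$, where the signs $\xi_i$ are i.i.d., independent of $\mathbf X$, and equal to $-1$ with a fixed probability $0<p<\frac12$. The true majority, its estimate, and the error probability are
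\begin{gather*}
m=\sgn(\mathbf 1^T\mathbf X),\qquad \hat m=\sgn(\mathbf 1^T\mathbf Y),\\
\Pe=\Prob(\hat m\ne m).
\end{gather*}
Write $S_n=\mathbf 1^T\mathbf X$ and $U_n=S_n/\sqrt n$. We call $|S_n|$ the \emph{margin}. Each $\xi_i$ has mean $\rho=1-2p$ and standard deviation $\nu=\sqrt{4p(1-p)}$, and we set
\[
C_p=\rho^2/2,\qquad D_p=\rho/\nu.
\]
Let $Q(x)=\Prob(N(0,1)>x)$, with $Q(\infty)=0$, and let $\xrightarrow{d}$ denote convergence in distribution.

Besides the inequalities of Chebyshev and Jensen, we quote three textbook facts \cite{billingsley,hoeffding}.
\begin{itemize}
\item \emph{Central limit theorem (CLT).} If $A_1,A_2,\dots$ are i.i.d.\ with mean $\mu$ and finite variance $v$, then $k^{-1/2}\sum_{i\le k}(A_i-\mu)\xrightarrow{d}N(0,v)$.
\item \emph{Hoeffding's inequality.} If $T$ is a sum of $n$ independent $\{-1,1\}$-valued variables and $a\ge0$, then $\Prob(T-\E T\ge a)$ and $\Prob(T-\E T\le -a)$ are each at most $e^{-a^2/(2n)}$.
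\item \emph{Rules for limits.} Let $A_n\xrightarrow{d}A$. If $B_n$ tends to a constant $b$ in probability, then $A_n+B_n\xrightarrow{d}A+b$. If $h$ is continuous and the $h(A_n)$ are uniformly integrable, then $\E h(A_n)\to\E h(A)$.
\end{itemize}

\subsection{I.I.D. Case}
On the empty graph, $\mathbf X$ is uniform on $\{-1,1\}^n$. We write $\Prob_0$ and $\E_0$ for this prior. The following form of Sheppard's formula will be read off from Theorem~\ref{thm:limit}.

\begin{proposition}
\label{prop:empty}
For the uniform prior,
\[
\lim_{n\to\infty}\Pe=\frac2\pi\arcsin\sqrt p>0.
\]
\end{proposition}

\subsection{Network Model}
The Ising prior with connection strength $\theta>0$ gives $\mathbf x$ a probability proportional to $\exp(\theta\sum x_ix_j)$, where the sum runs over the edges of a graph. The normalizations used in the examples of \cite{tn16} are recalled in Section~\ref{sec:examples}. Until then the form of the prior plays no role, and \emph{for each $n$ the law of $\mathbf X$ is arbitrary}.

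\section{Error Probability under Network Model}
\label{sec:main}
The detector errs exactly when $m\mathbf 1^T\mathbf Y=\sum_i(mX_i)\xi_i$ is negative. Condition on a value of $\mathbf X$ with margin $s$, and put $k=(n-s)/2$. Then $k$ of the coefficients $mX_i$ equal $-1$, and the other $k+s$ equal $1$. Pair each $-1$ with a different $1$. Since the $\xi_i$ are i.i.d., we may relabel them, and $m\mathbf 1^T\mathbf Y$ has the conditional law of
\begin{equation}
\label{eq:pair}
T_{n,s}=\underbrace{\sum_{i=1}^{k}(\xi_{2i-1}-\xi_{2i})}_{k\text{ pairs}}
+\underbrace{\sum_{i=2k+1}^{n}\xi_i}_{s\text{ unpaired}}.
\end{equation}
This is a sum of $n$ independent signs, with mean $\rho s$ and variance $\nu^2n$. Setting $e_n(s)=\Prob(T_{n,s}<0)$, we have
\begin{equation}
\label{eq:average}
\Pe=\E\big[e_n(|S_n|)\big].
\end{equation}
The function $e_n$ does not depend on the network. We first bound it, and then find its limiting shape.

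\begin{theorem}
\label{thm:upper}
For every prior, $\Pe\le\E[\exp(-C_pU_n^2)]$.
\end{theorem}

\begin{proof}
By Hoeffding's inequality, $e_n(s)\le e^{-\rho^2s^2/(2n)}$. Substitute this in (\ref{eq:average}).
\end{proof}

This step is the same as in \cite{tn16}, with the constant of \cite{tn17}. It implies the bound in \cite{tn16}, because $C_p\ge\rho^2/(8(1-p)^2)$. We will need it only for the complete graph.

\begin{theorem}
\label{thm:Q}
Uniformly over all priors, as $n\to\infty$,
\[
\Pe-\E\big[Q(D_p|U_n|)\big]\to0.
\]
In particular, along any sequence of priors the two terms have the same $\liminf$ and the same $\limsup$.
\end{theorem}

\begin{theorem}
\label{thm:limit}
\begin{enumerate}[(a)]
\item If $U_n\xrightarrow{d}\Phi$ for a probability distribution $\Phi$ on $\mathbb R$, then
\[
\lim_{n\to\infty}\Pe=\int Q(D_p|x|)\,\Phi(dx).
\]
\item If $\Phi=N(0,\sigma^2)$, this limit is $\frac1\pi\arccot(D_p\sigma)>0$.
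\end{enumerate}
\end{theorem}

Both theorems come from the following lemma, which concerns only the coin flips $\xi_i$.

\begin{lemma}
\label{lem:pair}
As $n\to\infty$,
\[
\delta_n:=\max_{s\in\{1,3,\dots,n\}}\big|e_n(s)-Q(D_ps/\sqrt n)\big|\to0.
\]
\end{lemma}

\begin{proof}
Let $s=s_n$ attain the maximum. Every subsequence has a further subsequence along which $s/\sqrt n$ converges to some $u\in[0,\infty]$. Since $Q$ is continuous on $[0,\infty]$, it suffices to show that $e_n(s)\to Q(D_pu)$ along any such subsequence.

If $u=\infty$, Chebyshev's inequality gives $e_n(s)\le\nu^2n/(\rho s)^2\to0$.

If $u<\infty$, then $s/n\to0$ and $k/n\to\frac12$. Divide (\ref{eq:pair}) by $\sqrt n$. The pairs are i.i.d.\ with mean $0$ and variance $2\nu^2$, so the first sum tends to $N(0,\nu^2)$ by the CLT. The second has mean $\rho s/\sqrt n\to\rho u$ and variance $\nu^2s/n\to0$, so it tends to $\rho u$ in probability. Hence $T_{n,s}/\sqrt n\xrightarrow{d}N(\rho u,\nu^2)$, and $e_n(s)\to Q(\rho u/\nu)$.
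\end{proof}

\begin{proof}[Theorem~\ref{thm:Q}]
By (\ref{eq:average}), the difference is at most $\delta_n$ in absolute value.
\end{proof}

\begin{proof}[Theorem~\ref{thm:limit}]
Part (a) follows from Theorem~\ref{thm:Q}, as $Q(D_p|x|)$ is bounded and continuous. In part (b), the integral is the probability that a standard Gaussian vector in the plane lies in the wedge $\{(x,y):y>D_p\sigma|x|\}$. The wedge has angle $2\arccot(D_p\sigma)$, and the direction of the vector is uniform.
\end{proof}

\begin{proof}[Proposition~\ref{prop:empty}]
By the CLT, Theorem~\ref{thm:limit}(b) applies with $\sigma=1$. For $\alpha=\arcsin\sqrt p$ we have $\rho=\cos2\alpha$ and $\nu=\sin2\alpha$, so $\arccot D_p=2\alpha$.
\end{proof}

We can now characterize asymptotic accuracy. The `if' directions below are Theorem 4 of \cite{tn16}.

\begin{theorem}
\label{thm:dichotomy}
For every sequence of priors:
\begin{enumerate}[(a)]
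\item $\Pe\to0$ if and only if $\Prob(|U_n|\le B)\to0$ for every $B>0$.
\item $\liminf_n\Pe>0$ if and only if there is a $B>0$ with $\liminf_n\Prob(|U_n|\le B)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $Q$ is decreasing and takes values in $[0,1]$, Theorem~\ref{thm:Q} gives, for every $B>0$,
\begin{align*}
\Pe&\ge Q(D_pB)\,\Prob(|U_n|\le B)-o(1),\\
\Pe&\le Q(D_pB)+\Prob(|U_n|\le B)+o(1).
\end{align*}
As $Q(D_pB)>0$, the first line proves `only if' in (a) and `if' in (b). The second proves the other two directions, on letting $n\to\infty$ and then $B\to\infty$.
\end{proof}

\section{Network Examples}
\label{sec:examples}
It remains to find the size of the margin in specific networks. In both examples we reduce the question to i.i.d.\ variables.

\subsection{Chain Graph}
As in Proposition 2 of \cite{tn16}, the chain is closed into a ring, and the probability of $\mathbf x$ is proportional to
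\[
\exp\big(\theta(x_1x_2+\dots+x_{n-1}x_n+x_nx_1)\big).
\]

\begin{proposition}
\label{prop:chain}
For this prior with fixed $\theta>0$,
\[
\lim_{n\to\infty}\Pe=\frac1\pi\arccot(D_pe^{\theta})>0.
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:limit}, it suffices to show that $U_n\xrightarrow{d}N(0,e^{2\theta})$. By sign symmetry we may condition on $X_1=1$. Let $V_1=1,V_2,\dots$ be the Markov chain that changes sign at each step with probability $q=1/(1+e^{2\theta})$. Its transition probabilities are $e^{\theta xy}/(2\cosh\theta)$, so $\mathbf X$ has the law of $(V_1,\dots,V_n)$ given $V_{n+1}=1$.

We first remove this last conditioning. For $\ell=n-\lfloor n^{1/4}\rfloor$,
\[
\Prob(V_{n+1}=1\mid V_1,\dots,V_\ell)=\frac{1+(1-2q)^{n+1-\ell}\,V_\ell}{2},
\]
which tends to $\frac12$ uniformly. By Bayes' rule, the conditioning changes the law of $(V_1,\dots,V_\ell)$ by a factor tending uniformly to $1$. The last $n-\ell$ members contribute at most $n^{-1/4}$ to $|U_n|$, and $\ell/n\to1$. So it is enough to find the limit of $\ell^{-1/2}\sum_{i\le\ell}V_i$ for the unconditioned chain.

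The gaps $G_1,G_2,\dots$ between its successive visits to $1$ are i.i.d., with $\Prob(G_1>j)=q(1-q)^{j-1}$ for $j\ge1$. They therefore have mean $2$ and variance $2/q-2=2e^{2\theta}$. Fix $x\in\mathbb R$ and let $r=\lfloor(\ell+x\sqrt\ell)/2\rfloor$. The sum $\sum_{i\le\ell}V_i$ exceeds $x\sqrt\ell$ exactly when there are more than $r$ visits to $1$ by time $\ell$. Thus
\begin{align*}
\Prob\Big(\sum_{i\le\ell}V_i>x\sqrt\ell\Big)&=\Prob(G_1+\dots+G_r<\ell)\\
&\to Q(xe^{-\theta})
\end{align*}
by the CLT, since $(\ell-2r)/\sqrt{2re^{2\theta}}\to-xe^{-\theta}$.
\end{proof}

\subsection{Complete Graph}
The Curie--Weiss prior of \cite{tn16} gives $\mathbf x$ a probability proportional to $\exp(\frac\theta n(\mathbf 1^T\mathbf x)^2)$. In other words, it is the uniform prior reweighted by $e^{\theta U_n^2}$. With $W_n(\theta)=\E_0[e^{\theta U_n^2}]$, every function $g$ satisfies
\begin{equation}
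\label{eq:tilt}
\E[g(U_n)]=\E_0\big[g(U_n)e^{\theta U_n^2}\big]\big/W_n(\theta).
\end{equation}

\begin{proposition}
\label{prop:complete}
For this prior with fixed $\theta>0$:
\begin{enumerate}[(a)]
\item If $\theta<\frac12$, then
\[
\lim_{n\to\infty}\Pe=\frac1\pi\arccot\frac{D_p}{\sqrt{1-2\theta}}>0.
\]
\item If $\theta>\frac12$, then for every odd $n$,
\[
\Pe\le\exp\left(-\frac{3(1-2p)^2(2\theta-1)^2}{32\,\theta^3}\,n\right).
\]
\item If $\theta=\frac12$, then $\Pe\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For part (a), Hoeffding's inequality gives
\[
\Prob_0\big(e^{\theta U_n^2}\ge v\big)\le2v^{-1/(2\theta)},\qquad v\ge1.
\]
The right side is integrable on $[1,\infty)$ because $\theta<\frac12$. Hence the variables $e^{\theta U_n^2}$ are uniformly integrable under $\Prob_0$. For bounded continuous $g$, the CLT now yields
\[
\E_0\big[g(U_n)e^{\theta U_n^2}\big]\to\frac1{\sqrt{2\pi}}\int g(u)e^{-(1-2\theta)u^2/2}\,du.
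\]
Taking $g=1$ shows that $W_n(\theta)\to(1-2\theta)^{-1/2}$. By (\ref{eq:tilt}), $U_n\xrightarrow{d}N(0,\frac1{1-2\theta})$, and Theorem~\ref{thm:limit} applies.

For parts (b) and (c), note that $0<C_p<\frac12\le\theta$, so $w\mapsto w^{1-C_p/\theta}$ is concave. Theorem~\ref{thm:upper}, (\ref{eq:tilt}) and Jensen's inequality give
\begin{equation}
\label{eq:jensen}
\Pe\le\frac{\E_0\big[(e^{\theta U_n^2})^{1-C_p/\theta}\big]}{W_n(\theta)}\le W_n(\theta)^{-C_p/\theta}.
\end{equation}
Only a lower bound on $W_n(\theta)$ is now required.

In part (b) we use the standard mean-field bound. For every real $t$, completing the square shows that
\begin{equation}
\label{eq:tangent}
\theta U_n^2\ge tS_n-nt^2/(4\theta).
\end{equation}
Since $\E_0[e^{tS_n}]=\cosh^nt$, it follows that
\[
\frac1n\log W_n(\theta)\ge\log\cosh t-\frac{t^2}{4\theta}\ge bt^2-\frac{t^4}{12},
\]
where $b=(2\theta-1)/(4\theta)>0$. The last step comes from integrating $(\log\cosh t)''=1-\tanh^2t\ge1-t^2$ twice. Choosing $t^2=6b$ gives $W_n(\theta)\ge e^{3b^2n}$, and (\ref{eq:jensen}) becomes the stated bound.

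In part (c), for each $0<\tau<\frac12$ we have $W_n(\frac12)\ge W_n(\tau)\to(1-2\tau)^{-1/2}$. Letting $\tau\uparrow\frac12$ shows that $W_n(\frac12)\to\infty$, and (\ref{eq:jensen}) finishes the proof.
\end{proof}

Part (c) is not treated in \cite{tn16}, although it can also be deduced from Theorem~\ref{thm:dichotomy} and the critical limit theorem in \cite{ellis}.

Proposition 3(b) of \cite{tn16} asserts only that the error exponent is positive, but its proof gives a variational lower bound, which we can recover too. For $\theta>0$, let $F(\theta)=\max_t\{\log\cosh t-t^2/(4\theta)\}$. Equality holds in (\ref{eq:tangent}) at $t=2\theta S_n/n$, which takes $n+1$ possible values. So $e^{\theta U_n^2}$ is at most the sum of $e^{tS_n-nt^2/(4\theta)}$ over these values, and
\[
e^{nF(\theta)}\le W_n(\theta)\le(n+1)e^{nF(\theta)}.
\]
For $\theta>\frac12$, the first inequality in (\ref{eq:jensen}) then gives
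\[
\Pe\le(n+1)\,e^{-n(F(\theta)-F(\theta-C_p))}.
\]
The exponent in \cite{tn16} is the same expression with a smaller constant in place of $C_p$. Since $F$ is nondecreasing, it is no larger than this one.

\section{Numerical Results}
\label{sec:num}
Table~\ref{tab:limits} evaluates the limits in Propositions~\ref{prop:empty}--\ref{prop:complete} at two noise levels. No simulation is involved.

\begin{table}[ht]
\centering
\caption{Limiting error probability, to three decimals.}
\label{tab:limits}
\begin{tabular}{lcc}
\hline
Graph & $p=0.1$ & $p=0.2$\\
\hline
Empty & 0.205 & 0.295\\
Chain, $\theta=0.3$ & 0.161 & 0.248\\
Complete, $\theta=0.3$ & 0.141 & 0.223\\
Complete, $\theta\ge0.5$ & 0 & 0\\
\hline
\end{tabular}
\end{table}

Proposition~\ref{prop:complete}(b) also gives guarantees for finite networks. For example, at $\theta=0.7$ and $p=0.1$ it yields $\Pe\le e^{-0.0279n}$, which is below $10^{-3}$ for all odd $n\ge249$.

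\section{Conclusion}
\label{sec:conclusion}
Pairing opposite sentiments splits the measured vote into an i.i.d.\ sum and a remainder with as many terms as the margin. For independent flips with fixed probability $0<p<\frac12$, this decomposition gives the error asymptotics and the accuracy criterion of Tong and Negi for arbitrary priors, using only the classical central limit theorem and Chebyshev's inequality. On the complete graph, the critical strength $\frac12$ appears as the point at which the weight $e^{\theta u^2}$ stops being integrable against the standard Gaussian density.

\end{document}
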